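# Beyond the 1/3 exponent on the poissonized tie via attractive boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betea, Bouttier, Nejjar and Vuletić found $M^{1/3}$ edge fluctuations for poissonized Plancherel-type measures on skew Young diagrams whose boundary parameters $a_1,a_2$ tend to 1 from below. We bound how far these parameters can be raised. In their scaling window, and for bounded $a_i$, we prove a lower bound that excludes the scale $M^{1/3}$, under any centering, once $\max a_i-1\gg M^{-1/3}$. When both parameters pass this threshold the measures cease to exist, but the associated last passage percolation on a tie survives. For nearly equal $a_i$ and a suitably thin tie we show that it has a second crossover, with any exponent in $(1/3,1/2]$ and with logarithmic corrections. We compute the limit laws. For the upwards tie the limit is the free energy of the two-line O'Connell–Yor polymer.

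## 1 Introduction and main results

**Background.** The free-boundary poissonized Plancherel measures of [BBNV] interpolate between Plancherel-type and uniform random partitions. Their first row is a last passage percolation (LPP) time on a *tie*, a strip with two reflecting boundaries, plus an independent shift. The edge limit in [BBNV] is obtained for boundary strengths $a_1,a_2\le1$, and a footnote there notes that this restriction can be loosened. In this note we ask by how much, and what lies on the other side.

A single strong boundary pins the longest path and makes its length Gaussian [BR]. See [DZ, DDY] for recent refinements, and [IMS] for positive temperature. Two equally strong boundaries compete for the path. On a strip of constant width this is the coexistence line of open TASEP. There the diffusion constant [DEM], the mixing time [ES] and the stationary measure [SY] have been studied, and [ES] describes the competition in terms of two independent Brownian motions. We take that picture from [ES]. On a tie the price of changing sides vanishes at one end, which produces a logarithmic correction and an explicitly solvable limit.

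**Outline.** The results are stated below. Section 2 turns the tie into a homogeneous wedge, Section 3 defines the limit laws, and Section 4 contains the proofs.

**Main results.** Let $oc(\lambda)$ be the number of odd columns of $\lambda$. Put $s_{\lambda/\mu}=\epsilon^{|\lambda/\mu|}f^{\lambda/\mu}/|\lambda/\mu|!$, where $f^{\lambda/\mu}$ counts standard tableaux. We treat the two poissonized measures of [BBNV] with label $aa$:
$$
\begin{aligned}
\mathbb M^{\nearrow}(\mu,\lambda)&\propto a_1^{oc(\mu)}a_2^{oc(\lambda)}u^{|\mu|}s_{\lambda/\mu}&&(k=1,\ v=1),\\
\mathbb M^{\nearrow\searrow}(\mu,\lambda,\nu)&\propto a_1^{oc(\mu)}a_2^{oc(\nu)}u^{|\mu|}v^{|\nu|}s_{\lambda/\mu}s_{\lambda/\nu}&&(k=2,\ v=u).
\end{aligned}\tag{1.1}
$$
Here $0<u<1$, and the weights are summable exactly when $a_1a_2uv<1$. Throughout, $k\in\{1,2\}$ is fixed and
$$M=\frac{\epsilon}{1-u^2},\qquad r=-\log(uv),\qquad \phi(a)=a-a^{-1},\qquad\psi(a)=a+a^{-1}.$$
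Theorem 1.1 of [BBNV] says that if $u=e^{-\eta M^{-1/3}}$ and $a_i=e^{-\alpha_iM^{-1/3}}$ with $\eta,\alpha_1,\alpha_2>0$ fixed, then
$$r(\lambda_1-2M)-\log(1/r)\tag{1.2}$$
converges in law as $M\to\infty$. Our first result locates the end of this regime.

**Theorem 1.1.** *Fix $\eta>0$ and let $u=e^{-\eta M^{-1/3}}$.*

*(i) Let $a_1,a_2\ge0$ be bounded functions of $M$ with $a_1a_2uv<1$, and set*
$$\Sigma=\max\Big\{\sqrt{M(a_1-1)_+},\ \sqrt{M(a_2-1)_+},\ \frac1{1-a_1a_2uv}\Big\}.$$
*If $\Sigma/M^{1/3}\to\infty$, then for every $c>0$*
$$\limsup_{M\to\infty}\ \sup_{x\in\mathbb R}\ \mathrm P(|\lambda_1-x|\le c\Sigma)\le2c .$$
*In particular no centering makes $\lambda_1/M^{1/3}$ tight.*

*(ii) If $a_i=e^{-\alpha_iM^{-1/3}}$ with fixed reals $\alpha_i$ such that $\alpha_1+\alpha_2+k\eta>0$, then (1.2) is tight.*

So the exponent $1/3$ survives raising the $a_i$ above 1 by $O(M^{-1/3})$, but not by more. The length $L$ of the longest path on the tie is defined for all $a_1,a_2\ge0$, even where (1.1) is not. Our main result describes it beyond this threshold.

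**Theorem 1.2.** *Fix $\tau>0$ and $\beta\in\mathbb R$. Let $a=a(M)>1$ be bounded with $(a-1)M^{1/3}\to\infty$, and set*
$$r=\sqrt{\frac{\tau}{M\phi(a)}},\qquad (a_1,a_2)=(ae^{-\beta r},ae^{\beta r}).$$
*Then, as $M\to\infty$,*
$$r\big(L-\psi(a)M\big)-\frac12\log\frac{2(1-a^{-2})}{r}\ \Longrightarrow\ \mathcal H^{k;\beta;\tau},$$
*where $\mathcal H^{k;\beta;\tau}$ is defined in Section 3 and has the Laplace transform (3.4).*

The divergence of $(a-1)M^{1/3}$ may be arbitrarily slow. For $\chi\in(1/3,1/2]$, the choice $a=1+M^{2\chi-1}$ gives a window $1-u\asymp M^{-\chi}$ and fluctuations of order $M^\chi$. The logarithmic term is then $\frac{3\chi-1}2\log M+O(1)$.

Although LPP is a zero-temperature model, the upwards limit is the free energy of a positive-temperature polymer, that of O'Connell and Yor [OY].

**Theorem 1.3.** *Let $X_1,X_2$ be independent Brownian motions of unit variance with drifts $-\beta$ and $\beta$. Then*
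$$\mathcal H^{1;\beta;\tau}\overset{d}{=}\frac12\log\int_0^\tau e^{2[X_1(t)-t+X_2(\tau)-X_2(t)]}\,dt .\tag{1.3}$$
*Moreover:*

- *as $\tau\to0$, $(\mathcal H^{k;\beta;\tau}-\frac12\log\tau)/\sqrt\tau\Rightarrow N(0,2/3)$;*
- *as $\tau\to\infty$, $(\mathcal H^{1;-1/2;\tau}+\tau/2)/\sqrt\tau$ converges in law to the top eigenvalue of the $2\times2$ GUE;*
- *as $\tau\to\infty$, $(\mathcal H^{2;0;\tau}+\tau/2)/\sqrt\tau$ converges in law to the maximum of two independent standard Gaussians.*

The factor $2/3$ agrees with the one found in [DEM]. Identity (1.3) is in the spirit of the correspondence of [IMS] between periodic Schur and $q$-Whittaker measures. We prove it directly.

The proof of Theorem 1.2 uses no pfaffians. We construct long paths, which gives a stochastic lower bound for $L$. We then show that this bound exhausts one exactly computable exponential moment of $L$, so it must be sharp.

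## 2 A wedge interpretation

For real $r\ne0$ let $W_r=\{(x,y):y\le x\le e^{2r}y\}$. *Wall 1* consists of the points $P_t=(t,t)$ and *wall 2* of the points $Q_t=(e^{2r}t,t)$. The *slice* $[P_t,Q_t]$ has length $w_t=(e^{2r}-1)t$. For $r<0$ the wedge lies in $y\le0$; this case is needed only in Lemma 4.6.

Place independent Poisson points with intensity 1 in $W_r$, $a_1\,dt$ on wall 1 and $a_2e^r\,dt$ on wall 2. A *path* is an up-right curve in $W_r$, and its *weight* is the number of Poisson points on it. For $r>0$, let $h(Z)$ be the largest weight of a path from $0$ to $Z$. The map
$$\iota(x,y)=(e^ry,e^{-r}x)$$
exchanges the walls and preserves the model, up to swapping $a_1$ and $a_2$.

The poissonized tie is the part of $W_r$ to the south-west of $O=(M/u,Mu)$, so that
$$L=h(O).$$
To see this, send rays west and south from $O$ and reflect them at the walls.

- For $k=2$ they cut out, for each $j\ge0$, a rectangle of area $\epsilon^2u^{4j}$ and two triangles of area $\frac12\epsilon^2u^{4j+2}$ with wall masses $a_i\epsilon u^{2j+1}$.
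- For $k=1$ they cut out triangles of area $\frac12\epsilon^2u^{2j}$ and wall mass $a_i\epsilon u^j$, with $i=2,1,2,\dots$.

These are the masses of the big squares, triangles and boundary segments of the tie, in the same arrangement.

The Robinson–Schensted–Knuth construction of [BBNV, Theorem 2.1 and the paragraph after it] gives
$$\lambda_1\overset d=L+\kappa_1,\qquad \mathrm P(\kappa)\propto(a_1a_2)^{oc(\kappa)}(uv)^{|\kappa|},\tag{2.1}$$
with $\kappa$ independent of $L$. It comes from a weight-preserving bijection, so it holds whenever $a_1a_2uv<1$. Counting columns by their height $j\ge1$, we see that $\kappa_1$ is a sum of independent geometric variables with parameters $(a_1a_2)^{j\bmod2}(uv)^j$.

## 3 Definition of the limit laws

Let $X_1,X_2$ be as in Theorem 1.3. For $t\ge\delta>0$ set
$$H_i(t)=\tfrac12\log\delta+X_i(t)-X_i(\delta)+\ell_i(t).$$
Here $\ell_1,\ell_2$ are continuous and nondecreasing, vanish at $\delta$, and keep $|H_1-H_2|\le t$. Each $\ell_i$ grows only when $H_i=H_{3-i}-t$. Thus $Y=H_2-H_1$ is a Brownian motion reflected in the cone $|y|\le t$. This Skorokhod problem has a unique solution [BKR], and
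$$H_i(t)=\max_{\sigma:\ \sigma(t)=i}\Big\{H_{\sigma(\delta)}(\delta)+\int_\delta^tdX_{\sigma(s)}(s)-\sum_{s\text{ jump time of }\sigma}s\Big\},\tag{3.1}$$
where $\sigma:[\delta,t]\to\{1,2\}$ has finitely many jumps. Indeed, along any $\sigma$ the process $H_\sigma$ gains at least $dX_\sigma$ and loses at most $s$ at a jump. Equality is attained by going backwards and jumping at the last growth time of the current $\ell_i$.

For $p\in[0,1]$ put
$$\mathcal H_\delta(\tau)=\max\{H_1(\tau)-p\tau,\ H_2(\tau)-(1-p)\tau\}.$$
Writing $\Gamma(a,b,\dots)=\Gamma(a)\Gamma(b)\cdots$, define for real $n>|\beta|+\frac12$
$$g_n(\zeta)=\cos(\pi\zeta)\,\Gamma\Big(\tfrac{n+1-\beta+\zeta}2,\tfrac{n+2-\beta-\zeta}2,\tfrac{n+1+\beta-\zeta}2,\tfrac{n+2+\beta+\zeta}2\Big),\tag{3.2}$$
$$\rho_n(t,y)=\frac{4^ne^{\beta y-\beta^2t}}{\pi\Gamma(n+1)}\int_{\mathrm i\mathbb R}g_n(\zeta)e^{\zeta y+\zeta^2t}\frac{d\zeta}{2\pi\mathrm i}.\tag{3.3}$$
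Also set $\rho_{-1}(t,y)=\frac12e^{2\beta y}$.

**Proposition 3.1.** *As $\delta\to0$, $\mathcal H_\delta(\tau)$ converges in probability to a finite limit $\mathcal H$. For $n=-1$ and for $n>|\beta|+\frac12$,*
$$\mathrm Ee^{-2n\mathcal H}=e^{n(n+1)\tau}\int_{-\tau}^\tau e^{-n|y-(1-2p)\tau|}\rho_n(\tau,y)\,dy.\tag{3.4}$$

We define $\mathcal H^{k;\beta;\tau}$ as this limit for $p=1/k$. We write $\mathcal M_p(\tau)$ for the value of (3.4) at $n=-1$.

## 4 Proofs

**Two exact moments.** Let $s<t$ with $w_s,w_t\ge0$. For a finite configuration $\Pi\subset[0,w_s]$, let $h_\Pi(Z)$ be the maximum over $x$ of $\Pi[0,x]$ plus the weight of a path from $(s+x,s)$ to $Z$. Let $\Pi_t\subset[0,w_t]$ be the set of jumps of $x\mapsto h_\Pi(t+x,t)$. For $r>0$ and $s=0$ we recover $h$.

Given $a_1,z>0$, let $N_1,N_2$ be independent Poisson processes on $[0,w]$ with rates $1/(a_1z)$ and $a_1$. Write $\mathbb E_w$ for their expectation, and put
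$$R=\max_{0\le x\le w}\big(N_1[x,w]-N_2[x,w]\big),\qquad A=a_1a_2e^r.$$

**Proposition 4.1.** *Suppose that either (i) $a_1a_2z=e^r$ and $\Omega=1$, or (ii) $z=e^{2r}$, $a_2\ge0$ and $\Omega=A^R$, with $0^0=1$. Then for $f\ge0$*
$$\mathbb E_{w_s}\Big[\Omega\ \mathrm E\big[z^{h_{N_1}(P_t)}f(\Pi_t)\big]\Big]=e^{(t-s)[\phi(a_1z)-\phi(a_1)]}\ \mathbb E_{w_t}\big[\Omega f(N_1)\big].$$

Case (i) is a wedge version of the Burke property [CG] and of the moment identity of [R, EJS]. Case (ii) deforms the two-layer stationary measure of a strip [BCY, B], and we follow the method of [BCY].

*Proof.* We may take $f$ bounded and, by continuity, $w_s,w_t>0$. In case (ii) both sides are entire in $a_2$, so we may assume $0<A<1$.

Fix a large integer $K$, and put $t_j=se^{2rj/K}$ and $\xi_j=t_j-t_{j-1}>0$. The vertex $(i,j)$, with $j\le i\le j+K$, represents $(t_i,t_j)$. For $j\geq1$ give it a geometric weight, with parameter $a_1\xi_j$ if $i=j$, $a_2e^r\xi_j$ if $i=j+K$, and $\xi_i\xi_j$ otherwise.

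Let $m=1$ in case (i) and $m=2$ in case (ii). We use weakly decreasing vectors $\lambda\in\mathbb Z^m$, with sum $|\lambda|$ and alternating sum $oc(\lambda)$. The relation $\kappa\prec\mu$ means $\mu_1\ge\kappa_1\ge\dots\ge\mu_m\ge\kappa_m$. On row $j$ give the sequence $\lambda^0\prec\dots\prec\lambda^K$ the mass
$$a_1^{oc(\lambda^0)}\prod_{i=1}^K\xi_{j+i}^{|\lambda^i|-|\lambda^{i-1}|}\cdot a_2^{oc(\lambda^K)}e^{-r|\lambda^K|}.\tag{4.1}$$

Given $\mu,\nu$, set $\lambda_1=\max(\mu_1,\nu_1)+\min(\mu_m,\nu_m)-\kappa_m$ and, if $m=2$, $\lambda_2=\min(\mu_1,\nu_1)+\max(\mu_2,\nu_2)-\kappa_1$. This is a bijection from $\{\kappa\prec\mu,\nu\}$ to $\{\lambda\succ\mu,\nu\}$ with $|\lambda|+|\kappa|=|\mu|+|\nu|$. For $m=2$ and $\mu=\nu$ it preserves $oc$. Hence, for small $x,y>0$,
$$\sum_{\kappa\prec\mu,\nu} x^{|\mu|-|\kappa|}y^{|\nu|-|\kappa|}=\sum_{\lambda\succ\mu,\nu} y^{|\lambda|-|\mu|}x^{|\lambda|-|\nu|},$$
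$$\sum_{\kappa\prec\mu}a^{oc(\kappa)}x^{|\mu|-|\kappa|}=c_m(a,x)\sum_{\lambda\succ\mu}a^{oc(\lambda)}x^{|\lambda|-|\mu|}.$$
Here $c_2=1$, while summing two geometric series gives $c_1=(1-ax)/(1-x/a)$.

Pass from row $j-1$ to row $j$ by replacing the vertex $(i-1,j-1)$ with $(i,j)$, for $i=j,\dots,j+K$. The first move uses the second identity with $(a,x)=(a_1,\xi_j)$, and the middle moves use the first identity. The last move uses the second with $(a,x)=(a_2,e^r\xi_j)$, together with $\xi_{j+K}=e^{2r}\xi_j$.

After each move, conditionally on all other vectors, the new $\lambda_1$ exceeds the largest neighbouring first coordinate by a geometric variable with the parameter of $(i,j)$. This is the LPP recursion. So LPP carries the first-coordinate marginal of (4.1) on row $0$ to that on any later row, multiplied by the product of the constants $c_m$.

Adding 1 to every coordinate divides (4.1) by $z$. Restrict the last row to $\lambda_1^0=0$ and translate the first row to $\lambda^0_1=0$. This produces the factor $z^{\text{growth at wall 1}}$.

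Now let $K\to\infty$, stopping at the last $t_j\le t$. With probability tending to 1 the array can be coupled to the cell counts of the Poisson environment, with no two points in one row or column. Its total has bounded exponential moments, so expectations converge. It remains to identify (4.1) on $\{\lambda_1^0=0\}$. Put $n_l=\lambda_l^K-\lambda_l^0$.

For $m=1$ the boundary factors equal $(a_1z)^{-n_1}$, so the row measure tends to $e^{w/(a_1z)}$ times the law of $N_1$. The product of the $c_1$ tends to $e^{-(t-s)[\phi(a_1)+e^r\phi(a_2)]}$. Since $a_1z=e^r/a_2$, these factors combine to the stated exponential.

For $m=2$ put $g=\lambda_1^K-\lambda_2^K$. The boundary factors equal $A^g(a_1z)^{-n_1}a_1^{n_2}$, and in the limit interlacing becomes $g\ge R$. Summing over $g$ gives $(1-A)^{-1}e^{(a_1+1/(a_1z))w}A^R$ times the law of $(N_1,N_2)$. Finally
$$\big(a_1+1/(a_1z)\big)(w_t-w_s)=(t-s)[\phi(a_1z)-\phi(a_1)].\qquad\square$$

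For $r>0$ and $Z=(Te^{pr},Te^{-pr})$, take $s=0$ and $f=e^{2rN_1[0,x_0]}$ in (ii), where $x_0=T(e^{pr}-e^{-pr})$. This gives
$$\mathrm Ee^{2rh(Z)}=\exp\big\{2T\sinh(r)\,\psi(a_1e^{(1-p)r})\big\}\ \mathbb E'[A^R].\tag{4.2}$$
Under $\mathbb E'$, $w$ is the length of the slice through $Z$, and the rate of $N_1$ on $[0,x_0]$ is raised to $1/a_1$.

**Lemma 4.2.** *Let $r>0$ and $s=0$. If $a_1a_2\le e^r$, then $\Pi_t$ is contained in a Poisson process of rate $1/a_1$. If $a_1a_2\ge e^r$, then $\Pi_t$ contains one of rate $1/a_1$ and is contained in one of rate $a_2e^{-r}$. In the latter case the jumps of $h$ on a vertical section contain a Poisson process of rate $e^r/a_2$.*

*Proof.* If $a_1a_2=e^r$, case (i) with $z=1$ shows that $\Pi_t$ is Poisson of rate $1/a_1=a_2e^{-r}$.

Let $h'$ arise from $h$ by adding points to wall 2, and let $Z$ lie to the left of $Z'$ on a slice. Take an $h'$-optimal path to $Z$ and an $h$-optimal path to $Z'$. After their last common point the former lies strictly to the left of the latter, so it avoids wall 2. Exchanging the final pieces gives $h'(Z)+h(Z')\le h(Z)+h'(Z')$.

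Thus adding points to wall 2 enlarges $\Pi_t$. In the same way, adding points to wall 1 shrinks it. Now adjust $a_2$ or $a_1$ so that $a_1a_2=e^r$. The vertical statement follows by applying $\iota$. $\square$

**Lemma 4.3.** *If $\liminf\mathrm P(V_M>x)\ge\mathrm P(V>x)$ for all $x$ and $\limsup\mathrm Ee^{V_M}\le\mathrm Ee^V<\infty$, then $V_M\Rightarrow V$.*

*Proof.* Let $d_M(x)=\mathrm P(V>x)-\mathrm P(V_M>x)$. Dominated convergence gives $\int e^x(d_M)_+\,dx\to0$, while $\liminf\int e^xd_M\,dx\ge0$ by assumption. So $\int e^x|d_M|\,dx\to0$. $\square$

**The limit laws.**

*Proof of Proposition 3.1.* We claim that
$$\partial_t\rho_n=\rho_n''-2\beta\rho_n',\qquad\rho_n'=\big(2\beta\mp(n+1)\big)\rho_n\ \text{ at }y=\pm t,\tag{4.3}$$
and that $\rho_n(t,y)\sim\frac12t^{-n-1}$ as $t\to0$, uniformly in $|y|\le t$. For $n=-1$ this is immediate.

For (3.3) the differential equation is clear. The condition at $y=t$ reads
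$$\int(n+1-\beta+\zeta)\,g_n(\zeta)\,e^{t(\zeta^2+\zeta)}d\zeta=0.$$
The integrand has no poles in $|\Re\zeta|\le\frac12$, and $x\Gamma(x)=\Gamma(x+1)$ shows that it is odd under $\zeta\mapsto-1-\zeta$. So its integral along $\Re\zeta=-\frac12$ vanishes. At $y=-t$ we use likewise that $(n+1+\beta-\zeta)g_n(\zeta)$ is odd under $\zeta\mapsto1-\zeta$. Stirling's formula gives $g_n(\mathrm i\xi)\sim2\pi^2|\xi/2|^{2n+1}$ as $|\xi|\to\infty$, which yields the small-$t$ asymptotics.

Let $F$ be smooth with compact support in $(-\tau,\tau)$. On $\delta\le t\le\tau$, $|y|\le t$, solve the uniformly parabolic Robin problem
$$f_t+f''+2\beta f'=0,\qquad f'=\mp nf\ \text{ at }y=\pm t,\qquad f(\tau,\cdot)=F.$$
By Itô's formula $e^{-n(\ell_1+\ell_2)}f(t,Y_t)$ is a martingale, the $\ell_i$ having all exponential moments. By (4.3) and integration by parts, $\int_{-t}^tf\rho_n\,dy$ is constant. Hence
$$\int_{-\delta}^\delta\rho_n(\delta,y)\,\mathrm E\big[e^{-n(\ell_1+\ell_2)(\tau)}F(Y_\tau)\,\big|\,Y_\delta=y\big]dy=\int_{-\tau}^\tau F(y)\rho_n(\tau,y)\,dy.$$
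This extends to bounded $F$, since $|Y_\tau|<\tau$ almost surely. Now
$$2\mathcal H_\delta(\tau)=H_1+H_2-\tau+|Y_\tau-(1-2p)\tau|,$$
and $X_1+X_2$ is independent of $(Y,\ell_1,\ell_2)$. By (3.1), shifting the initial values by $\mp y/2$ moves $\mathcal H_\delta$ by at most $\delta$. Therefore $\mathrm Ee^{-2n\mathcal H_\delta(\tau)}$ tends to the right side of (3.4).

For $\delta'<\delta$ put $D=\mathcal H_{\delta'}(\delta)-\frac12\log\delta$. It is independent of $\mathcal H_\delta(\tau)$, and (3.1) gives
$$|\mathcal H_{\delta'}(\tau)-\mathcal H_\delta(\tau)-D|\le\delta.$$
Let $\delta'\to0$ and then $\delta\to0$. By what we just proved, $\mathrm Ee^{-2nD}\to1$ for every admissible $n$. For $n>0$ the function $ne^{2x}+e^{-2nx}-n-1$ is convex, nonnegative and vanishes only at $0$. So $D\to0$ in probability, and $e^{-2nD}\to1$ in $L^1$ by Scheffé's lemma. Thus $\mathcal H_\delta(\tau)$ is Cauchy in probability and $e^{-2n\mathcal H_\delta(\tau)}$ is Cauchy in $L^1$. $\square$

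*Proof of Theorem 1.3.* Take $p=1$ and $n>|\beta|+\frac12$ in (3.4), and integrate over $y$:
$$\mathrm Ee^{-2n\mathcal H}=\frac{4^ne^{(n^2-\beta^2)\tau}}{\pi\Gamma(n+1)}\int\frac{g_n(\zeta)}{\zeta+\beta-n}\Big[e^{(\zeta+\beta-n)\tau}-e^{-(\zeta+\beta-n)\tau}\Big]e^{\zeta^2\tau}\frac{d\zeta}{2\pi\mathrm i}.$$
The fraction is odd under $\zeta\mapsto-1-\zeta$, so the first term vanishes. In the second, move to $\zeta=\frac12+\mathrm i\omega$ and keep the part that is even in $\omega$. With $b=\beta+\frac12$ we get
$$\mathrm Ee^{-2n\mathcal H}=\frac{4^{n-1}e^{(n^2+n-b^2)\tau}}{\pi^2\Gamma(n)}\int_0^\infty\omega\sinh(\pi\omega)\Big|\Gamma\big(\tfrac{n-b+\mathrm i\omega}2,\tfrac{n+b+\mathrm i\omega}2\big)\Big|^2e^{-\omega^2\tau}d\omega.\tag{4.4}$$

Let $\mathcal Z$ be the integral in (1.3). Let $B$ be a standard Brownian motion and $I=\frac12\int_0^{2\tau}e^{2B_t}dt$. Factor out the independent Gaussian $X_1(\tau)+X_2(\tau)$, and remove the drift of $X_1-X_2-t$ by Girsanov's theorem. This gives
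$$\mathrm E\mathcal Z^{-n}=e^{(n^2+n-b^2)\tau}\,\mathrm E\big[e^{(n-b)B_{2\tau}}I^{-n}\big].$$
We use the classical spectral formula (see [MY])
$$\mathrm E\big[e^{-x^2I};\,xe^{B_{2\tau}}\in dy\big]=\frac{dy}y\,\frac2{\pi^2}\int_0^\infty\omega\sinh(\pi\omega)K_{\mathrm i\omega}(x)K_{\mathrm i\omega}(y)e^{-\omega^2\tau}d\omega .$$
Integrate it against $x^{n+b-1}y^{n-b}dx$. The left side becomes $\frac12\Gamma(n)\mathrm E[e^{(n-b)B_{2\tau}}I^{-n}]$. On the right use $\int_0^\infty x^{c-1}K_{\mathrm i\omega}(x)dx=2^{c-2}|\Gamma(\frac{c+\mathrm i\omega}2)|^2$. We find that $\mathrm E\mathcal Z^{-n}$ equals (4.4), which proves (1.3).

As $\tau\to0$, (1.3) equals
$$\tfrac12\log\tau+\tau^{-1}\int_0^\tau[X_1(t)+X_2(\tau)-X_2(t)]\,dt+O_{\mathrm P}(\tau).$$
The average is Gaussian with variance $2\tau/3$, and changing $k$ moves $\mathcal H$ by at most $\tau$. This gives the first limit.

For $\beta=-\frac12$, Brownian scaling and Laplace's method give the limit $\max_{t\le1}[B_1(t)+B_2(1)-B_2(t)]$, with independent standard Brownian motions $B_i$. This is the top eigenvalue of the $2\times2$ GUE [Ba, GTW].

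Finally let $\beta=0$. The expression maximized in (3.1) is $X_i(t)$, plus a term depending only on $\sigma(\delta)$, plus $\pm(X_1-X_2)(s)-s$ for each jump. The last terms are negative for all large $s$, so $H_i(t)-X_i(t)$ is almost surely bounded in $t$. By (3.1), $\mathcal H-\mathcal H_\delta(\tau)$ is also bounded in $\tau$. This gives the third limit. $\square$

**Paths along one wall.** If $a>1$ and $N,N^*$ are Poisson processes with rates at most $1/a$ and exactly $a$, then $a^{N(x)-x}$ and $a^{x-N^*(x)}$ are supermartingales. Hence
$$\mathrm P\big(\sup_x(N(x)-x)>y\big)\le a^{-y},\qquad\mathrm P\big(\sup_x(x-N^*(x))>y\big)\le a^{-y}.\tag{4.5}$$

**Lemma 4.4.** *Let $a>1$ be bounded with $M(a-1)^3\to\infty$. Put $\theta=(M\phi(a))^{-1/2}$ and $r'=c\theta$, with $c>0$ fixed. Suppose $s/M\to s_0>0$ and $t/M\to t_0>s_0$. Let $L'(s,t)$ be the largest weight of a path from $P_s$ to $P_t$ in $W_{r'}$ with boundary parameters $(a,0)$. Then*
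$$\theta\big[L'(s,t)-(t-s)\psi(a)\big]\Rightarrow N(0,t_0-s_0).$$

*Proof.* Write $L'=L'(s,t)$ and $\mathcal E(\vartheta)=e^{(t-s)[\phi(ae^\vartheta)-\phi(a)]}$. For $\vartheta>0$, give wall 2 of $W_{r'}$ the parameter $e^{r'-\vartheta}/a$. Then $h(P_t)\ge h(P_s)+L'$ with independent terms, so Proposition 4.1(i) gives
$$\mathrm Ee^{\vartheta L'}\le\mathcal E(\vartheta).\tag{4.6}$$
We show that (4.6) is asymptotically sharp at $\vartheta=2r'$. From now on $h$ refers to $W_{r'}$ with parameters $(a,0)$.

Extend the bulk and wall-1 points to $W^*=\{y\le x,\ 2t-x\ge e^{-2}(2t-y)\}$. The order-reversing map $(x,y)\mapsto(e(2t-x),(2t-y)/e)$ sends $W^*$ to $W_1$ and the diagonal to wall 2. Give the other wall the parameter $e/a$. Let $h^*(Z)$ be the largest weight of a path from $Z$ to $P_{2t}$ in $W^*$. By Proposition 4.1(i) with $z=1$,
$$N^*(x)=h^*(P_s)-h^*(s+x,s)$$
is a Poisson process of rate $a$.

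An optimal path from $(s+x,s)$ to $P_t$ in $W_{r'}$ must meet an optimal path for $h^*(P_s)$. Before their first meeting the latter is on the left, so it lies in $W_{r'}$. Exchanging the initial pieces shows that the former has weight at most $L'-N^*(x)$. Hence
$$h(P_t)\le[h(P_s)+U]+[L'+U^*],$$
where $U=\max_x(\Pi_s[0,x]-x)$ and $U^*=\sup_x(x-N^*(x))$. The two brackets are independent.

Apply Proposition 4.1(ii) from the tip, with $A=0$. The event $\{R=0\}$ is decreasing in $N_1$, while $\max_x(N_1[0,x]-x)$ is increasing. By the Harris inequality, (4.5) and $r'=o(\log a)$,
$$\mathrm Ee^{2r'(h(P_s)+U)}\le(1+o(1))\,\mathrm Ee^{2r'h(P_s)}.$$

The event $\{R=0\}$ says that a walk with up-rate $b=e^{-2r'}/a$ and down-rate $a$ does not reach 1 by time $w$. The walk never reaches 1 with probability $1-b/a$. Given that it does, the hitting time has mean $1/(a-b)$. Since $(a-b)^2w\to\infty$ for $w=w_s$ and $w=w_t$, both probabilities of $\{R=0\}$ are asymptotic to $1-b/a$. It follows that
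$$\mathrm Ee^{2r'(L'+U^*)}\ge(1-o(1))\,\mathcal E(2r').$$
By (4.5) and (4.6), $\|e^{2r'U^*}-1\|_2\to0$ and $\|e^{2r'L'}\|_2=O(\mathcal E(2r'))$. So $\mathrm Ee^{2r'L'}\sim\mathcal E(2r')$.

The constant $c$ was arbitrary, and $L'$ increases with $c$. Together with (4.6), this gives $\mathrm Ee^{c'\theta L'}\sim\mathcal E(c'\theta)$ for all $0<c'\le2c$. As $\theta^3M\to0$, the normalized moment generating functions converge to the Gaussian one on an interval. This implies convergence in law [MRS]. $\square$

**Two competing walls.** In this part we work under the assumptions of Theorem 1.2 and write $\phi=\phi(a)$. Slices at heights comparable to $M$ have $w\asymp rM$, and
$$r=o(\phi),\qquad r^3M\to0,\qquad\phi^2w\to\infty.$$
Put
$$\hat h(x,y)=r\big[h(x,y)-\psi(a)\sqrt{xy}\,\big]-\tfrac12\log\frac{2(1-a^{-2})}r.$$

**Lemma 4.5.** *If $Z=(Te^{pr},Te^{-pr})$ with $p\in[0,1]$ and $r^2\phi T\to\tau'\in(0,\infty)$, then $\mathrm Ee^{2\hat h(Z)}\to\mathcal M_p(\tau')$.*

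*Proof.* The exponent in (4.2) is $2rT\psi(a)+2\tau'(1-p-\beta)+o(1)$.

Let $S(x)=N_1[w-x,w]-N_2[w-x,w]$, with up-rate $b(x)$, and let $x_j$ be its hitting time of $j$. Put
$$\Psi(x)=(1-A^{-1})\int_0^x\big(Ab(x')-a_1\big)dx'.$$
The martingale $A^Se^{-\Psi}$ defines a law $\tilde{\mathbb P}$ under which the up- and down-rates are $Ab$ and $a_1/A$. From $A^R=1+(1-A^{-1})\sum_{j=1}^RA^j$ and optional stopping,
$$\mathbb E'A^R=1+(1-A^{-1})\,\tilde{\mathbb E}\sum_{j=1}^Re^{\Psi(x_j)}.\tag{4.7}$$

Here $Ab$ equals $a_2e^{-r}$ for $x<w-x_0$ and $a_2e^r$ afterwards. So, uniformly in $\xi\in[0,1]$,
$$\Psi(\xi w)\to\Psi_\infty(\xi):=2\tau'\big[2\beta\xi+|\xi-1+p|-(1-p)\big].$$
Under $\tilde{\mathbb P}$ the drift of $S$ is $\phi+O(r)$, and $\phi w\gg\sqrt w$. By Doob's inequality, $\max_{x\le\xi w}S(x)/(\phi w)\to\xi$, uniformly in $\xi$ and in $L^2$. Since $\phi w\sim2\tau'/r$,
$$\mathbb E'A^R\sim\frac{2(1-a^{-2})}r\,\tau'\int_0^1e^{\Psi_\infty(\xi)}d\xi.$$
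Substituting $y=\tau'(2\xi-1)$ gives $\mathcal M_p(\tau')$. $\square$

The next lemma shows that the contribution of the tip is almost deterministic.

**Lemma 4.6.** *Let $r^2\phi t\to\delta\in(0,1]$ and $V=2\hat h(P_t)-\log\delta$. Then $\limsup\mathrm E[e^V-1-V]\le C\delta$, with $C$ independent of $\delta$.*

*Proof.* Lemma 4.5 gives $\lim\mathrm Ee^V\le1+C\delta$. It remains to show that $\liminf\mathrm EV\ge-C\delta$.

The order-reversing map $(x,y)\mapsto(-y,-x)$ sends $W_r$ to $W_{-r}$ with the same $a_1,a_2$. It sends the vertical section below $P_t$ to the slice at height $-t$, of length $w=(1-e^{-2r})t$. Apply Proposition 4.1(ii) to $W_{-r}$ between the heights $-t$ and $0$. With $A_-=a^2e^{-r}>1$ it reads
$$\mathbb E_w\big[A_-^R\,\mathrm Ee^{-2rG}\big]=e^{t[\phi(a_1e^{-2r})-\phi(a_1)]},\qquad G=\max_x\big(N_1[0,x]+h(t,t-x)\big).$$

Let $\mathbb Q$ be expectation under the probability measure with density proportional to $A_-^R$. It does not change the law of $h$. Formula (4.7) applies to $\mathbb E_wA_-^R$, now with $|\Psi|\le C\delta$. Jensen's inequality therefore gives
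$$2r\,\mathbb QG\ge2rt\psi(a)+\log\frac{2\delta(1-a^{-2})}r-C\delta-o(1).$$

By Lemma 4.2, $G\le h(P_t)+U+U'$. Here $U=\max_x(N_1[0,x]-x)$ and $U'=\sup_{x\le w}(x-N'(x))$, where $N'$ is a Poisson process of rate $e^r/a_2$ independent of $N_1,N_2$. Doob's inequality gives
$$\mathbb QU'\le C(\phi w+\sqrt w),\qquad\mathbb E_wA_-^{2R}\le4e^{C\phi^2w}.$$
Let $\gamma=\log(a_1e^{-2r})\asymp\phi$. By Jensen, Cauchy–Schwarz, (4.5) and $\mathbb E_wA_-^R\ge1$,
$$e^{\gamma\mathbb QU/4}\le\big(\mathbb E_wA_-^{2R}\cdot\mathbb E_we^{\gamma U/2}\big)^{1/2}\le3e^{C\phi^2w}.$$
Since $\phi^2w\to\infty$, we conclude that $r\,\mathbb Q(U+U')\le Cr\phi w\le C'\delta$. This proves the bound on $\mathrm EV$. $\square$

*Proof of Theorem 1.2.* Suppose $r^2\phi t\to\tau'\in(0,\tau]$ and $Z=(te^{2pr},t)$. Lemma 4.2 bounds $h(Z)-h(P_t)$ from below, and $h(Q_t)-h(Z)$ from above, by Poisson variables. Their fluctuations are $O(\sqrt{rM})=o(1/r)$. Computing their means gives
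$$\hat h(Z)\ge\max\{\hat h(P_t)-p\tau',\ \hat h(Q_t)-(1-p)\tau'\}-o_{\mathrm P}(1).\tag{4.8}$$
For $p=0$ and $p=1$ this says that changing walls costs at most $\tau'$.

Fix a grid $\delta=\tau_0<\dots<\tau_J=\tau$ and put $t_j=Mu\tau_j/\tau$, so that $O$ lies on the last slice. Apply Lemma 4.4 with $r'<r/2$ at wall 1, and through $\iota$ at wall 2. It bounds the $2J$ increments
$$\hat h(P_{t_j})-\hat h(P_{t_{j-1}}),\qquad\hat h(Q_{t_j})-\hat h(Q_{t_{j-1}})$$
from below by variables that depend on disjoint regions. These converge jointly to the increments of $X_1$ and $X_2$ over the grid. The drifts come from $\psi(a_i)=\psi(a)\mp\beta r\phi+O(r^2)$.

Chain these bounds with (4.8) along each of the finitely many $\sigma$ in (3.1) that jump only on the grid. Then refine the grid. We obtain that $\hat h(O)-\hat h(P_{t_0})$ asymptotically dominates $\mathcal H_\delta(\tau)-\frac12\log\delta-\delta$ in law, with $p=1/k$.

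By Lemma 4.6, $\hat h(P_{t_0})-\frac12\log\delta\to0$ in probability as $M\to\infty$ and then $\delta\to0$. With Proposition 3.1 this gives
$$\liminf\mathrm P(\hat h(O)>x)\ge\mathrm P(\mathcal H^{k;\beta;\tau}>x)\quad\text{for all }x.$$
By Lemma 4.5 and (3.4),
$$\mathrm Ee^{2\hat h(O)}\to\mathcal M_{1/k}(\tau)=\mathrm Ee^{2\mathcal H^{k;\beta;\tau}}.$$
Lemma 4.3 completes the proof. $\square$

**The original window.** We need two facts about a unit Poisson process in the plane.

- The longest chain in $\{0\le y\le x\le T\}$ has length $2T+O_{\mathrm P}(T^{1/3})$ [BR].
- Longest chains in $[0,T]^2$ stay within $O_{\mathrm P}(T^{2/3})$ of the diagonal [BSS, Theorem 11.1].

*Proof of Theorem 1.1.* (i) We argue along subsequences. Suppose first that $\Sigma=(1-a_1a_2uv)^{-1}$. Then (2.1) contains an independent geometric summand whose atoms are at most $1/\Sigma$, and the claim follows.

Otherwise, after applying $\iota$ if needed, $\Sigma^2=M(a-1)$ with $a=a_1$, and $O=(x,y)=(Me^{pr},Me^{-pr})$ with $p\in\{0,\frac12,1\}$. Put $\theta=(M\phi(a))^{-1/2}\le1/\Sigma$, so that $\theta=o(r)$ and $r=o(a-1)$. With $s=M/2$, let
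$$D=\theta\big[h(O)-h(P_s)-(ay+x/a-s\psi(a))\big].$$

We first bound $D$ from above. The difference $h(O)-h(P_s)=h_{\Pi_s}(O)$ increases with $\Pi_s$ and with $a_2$. Since $\theta<1-a_1a_2uv$, we may raise $a_2$ to $e^{r-\theta}/a$. By Lemma 4.2 we may enlarge $\Pi_s$ to a Poisson process of rate $1/a$. Its total variation distance to one of rate $e^{-\theta}/a$ is $O(\theta\sqrt{w_s})=o(1)$. Proposition 4.1(i) with $z=e^\theta$ now gives events $\mathcal G$, of probability tending to 1, such that
$$\mathrm E\big[e^{\theta(h(O)-h(P_s))};\mathcal G\big]\le\exp\big\{(y-s)[\phi(ae^\theta)-\phi(a)]+(x-y)(1-e^{-\theta})/a\big\}.$$
Expanding in $\theta$ yields $\limsup\mathrm E[e^D;\mathcal G]\le e^{1/4}$.

For the lower bound let $t=y-(x-y)/(a^2-1)$, so that $t\sim M$. The segment $P_tO$ has slope $a^{-2}$, and $ay+x/a=t\psi(a)+2a(y-t)$. We claim that some path from $P_t$ to $O$ in $W_r$ has weight at least $2a(y-t)-O_{\mathrm P}(M^{1/3})$.

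This is trivial for $p=0$. For $p>0$, cut the segment in half. For some $c_0>0$, the wedge contains a band of horizontal width $c_0M^{2/3}$ to the right of the first half, and another to the left of the second half. For each half take a longest chain of bulk points on that side, with the bulk process extended to the plane. After an area-preserving rescaling of the axes, the first fact gives it weight $a(y-t)-O_{\mathrm P}(M^{1/3})$.

Take also an unrestricted optimal path joining the ends of the central line of the band. By the second fact and $y-t=o(M)$, it stays in the band with probability tending to 1. If the two paths meet, replace the part of the former between their first and last meetings by the latter. No weight is lost and the result lies in the band. This proves the claim.

Consequently $D\ge D^--o_{\mathrm P}(1)$, where
$$D^-=\theta[L'(s,t)-(t-s)\psi(a)]\Rightarrow N(0,\tfrac12)$$
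by Lemma 4.4. Lemma 4.3, applied to $D$ set to $-\infty$ off $\mathcal G$, shows that $D$ has the same limit. Hence $D-D^-\to0$ in probability. By (2.1), $\theta\lambda_1$ is then the sum of $D^-$, a variable independent of $D^-$, and $o_{\mathrm P}(1)$. The limiting density of $D^-$ is less than 1 and $\theta\Sigma\le1$, which proves (i).

(ii) The geometric decomposition of $\kappa_1$ gives $\mathrm E\kappa_1=r^{-1}\log(1/r)+O(1/r)$ and $\operatorname{Var}\kappa_1=O(r^{-2})$. So (1.2) is tight if and only if $r(L-2M)$ is.

The lower tail is controlled by [BBNV, Theorem 1.1], because $L$ increases with $a_1$ and $a_2$. For the upper tail use (4.2), whose exponent is $4rM+O(1)$. The drift of the walk $N_1-N_2$ and $\log A$ are both $O(r)$, and $r^2w=O(1)$. Doob's inequality gives $\mathbb E'A^R=O(1)$. Thus $\mathrm Ee^{2r(L-2M)}$ is bounded. $\square$

## References

[B] G. Barraquand, *Integral formulas for two-layer Schur and Whittaker processes*, arXiv:2409.08927.

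[Ba] Yu. Baryshnikov, *GUEs and queues*, Probab. Theory Related Fields 119 (2001).

[BBNV] D. Betea, J. Bouttier, P. Nejjar, M. Vuletić, *New edge asymptotics of skew Young diagrams via free boundaries*, arXiv:1902.08750.

[BCY] G. Barraquand, I. Corwin, Z. Yang, *Stationary measures for integrable polymers on a strip*, arXiv:2306.05983.

[BKR] K. Burdzy, W. Kang, K. Ramanan, *The Skorokhod problem in a time-dependent interval*, Stochastic Process. Appl. 119 (2009).

[BR] J. Baik, E. M. Rains, *The asymptotics of monotone subsequences of involutions*, Duke Math. J. 109 (2001).

[BSS] R. Basu, V. Sidoravicius, A. Sly, *Last passage percolation with a defect line and the solution of the slow bond problem*, arXiv:1408.3464.

[CG] E. Cator, P. Groeneboom, *Hammersley's process with sources and sinks*, Ann. Probab. 33 (2005).

[DDY] S. Das, E. Dimitrov, Z. Yang, *Pinning in non-critical half-space geometric last passage percolation*, arXiv:2603.24616.

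[DEM] B. Derrida, M. R. Evans, K. Mallick, *Exact diffusion constant of a one-dimensional asymmetric exclusion model with open boundaries*, J. Stat. Phys. 79 (1995).

[DZ] E. Dimitrov, Z. Zhou, *Curve separation in supercritical half-space last passage percolation*, arXiv:2510.07508.

[EJS] E. Emrah, C. Janjigian, T. Seppäläinen, *Right-tail moderate deviations in the exponential last-passage percolation*, arXiv:2004.04285.

[ES] D. Elboim, D. Schmid, *Mixing times and cutoff for the TASEP in the high and low density phase*, arXiv:2208.08306.

[GTW] J. Gravner, C. A. Tracy, H. Widom, *Limit theorems for height fluctuations in a class of discrete space and time growth models*, J. Stat. Phys. 102 (2001).

[IMS] T. Imamura, M. Mucciconi, T. Sasamoto, *Solvable models in the KPZ class: approach through periodic and free boundary Schur measures*, arXiv:2204.08420.

[MRS] A. Mukherjea, M. Rao, S. Suen, *A note on moment generating functions*, Statist. Probab. Lett. 76 (2006).

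[MY] H. Matsumoto, M. Yor, *Exponential functionals of Brownian motion, I*, Probab. Surveys 2 (2005).

[OY] N. O'Connell, M. Yor, *Brownian analogues of Burke's theorem*, Stochastic Process. Appl. 96 (2001).

[R] E. M. Rains, *A mean identity for longest increasing subsequence problems*, arXiv:math/0004082.

[SY] D. Schmid, Z. Yang, *Sharp approximations for the stationary measures of the open ASEP II: The coexistence line*, arXiv:2610.37636.
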